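# Consistency implies large deviations in Bayesian inference for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an arbitrary prior on the transition matrix of a countable Markov chain. We show that if the posterior is consistent at every positive recurrent chain with a given transition graph, then at each of them it obeys, in probability, a large deviation principle with the reversed relative entropy as rate function. For iid observations the two properties are equivalent in their almost sure forms, and we obtain a converse to Freedman's theorem on tail-free priors. Moderate deviations and asymptotic normality are similarly forced by the accuracy of the posterior mean. On an uncountable sample space the implication fails, and we identify the condition that replaces it.

**MSC 2020 subject classification**: 60F10, 62M05, 62G20

## 1 Introduction

Limit theorems for Bayes posteriors are usually ranked by strength. Consistency comes first, then exponential convergence, and then a large deviation principle (LDP), which identifies the exponent. On an infinite sample space even the first is delicate. Freedman [9, 10] showed that consistency on the integers is exceptional in the sense of category, but that tail-free priors are consistent at every distribution.

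For iid observations, Ganesh and O'Connell proved the LDP on finite sets [12] and for Dirichlet priors on compact spaces [13]; Feng [7] gives an unconditional version of the latter result. Moderate deviation principles (MDPs) appear in [6]. For finite Markov chains the LDP is due to Papangelou [16]. Eichelsbacher and Ganesh [5], whose paper is our starting point, gave another proof and added the MDP. The rate function is always $H(P|\cdot)$, the relative entropy of Sanov's theorem with its arguments exchanged.

General results on exponential convergence, such as those of Schwartz [17], Barron (see [2]), Xing and Ranneby [22] and Shalizi [18], require prior mass at small, or at least finite, relative entropy from the truth. See also [19] for dependent data. On the integers, no prior meets this requirement at every distribution (see the remarks in Section 2). Kleijn [15] weakens it in order to prove consistency, but does not obtain an LDP.

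In [5] the LDP is regarded as far stronger than consistency. At a single parameter value this is so, and a consistent posterior need not even converge exponentially [2]. Our main result is that the gap closes when consistency is required at all parameter values. On a countable state space, every such prior satisfies the LDP with rate $H(P|\cdot)$. No conjugacy, prior mass, entropy or mixing condition is needed. Thus any two everywhere consistent priors discard false hypotheses at the same exponential rate. For iid data we also characterize these priors, as those which are tail-free to exponential order.

The same mechanism operates at finer scales: an accurate Bayes estimate forces the MDP and asymptotic normality. Normality on countable spaces has been obtained from smoothness of the prior [1], and from the behaviour of predictive distributions for prior-almost every parameter [8]. Our statement holds at a given chain and for any prior. Finally, we show that countability cannot be dropped, and give a necessary and sufficient condition for the LDP on a compact metric space.

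The idea is to change the counts of finitely many transitions while leaving all the others fixed. The result looks like a sample from another chain, and consistency at that chain reveals the gradient of the log marginal likelihood. Recovering a normalizing constant from such gradients is the familiar device of thermodynamic integration [14], and the fact that posterior means can determine a prior is known from [4]. We compare the altered sample with a real one through Whittle's formula [21].

## 2 Statement of the main results

Let $\Omega$ be a finite or countable set of states, and $E$ a nonempty finite or countable set of directed edges making it strongly connected. Loops and parallel edges are allowed. Let $E_i$ be the set of edges leaving $i$. For a summable vector $w$ on $E$, put
$$w(i)=\sum_{e\in E_i}w_e,\qquad \ell(w)=\sum_{e\in E}w_e .$$
A transition matrix is a vector $Q=(q_e)\ge0$ with $q(i)=1$ for all $i$. The chain starts at a fixed state $o$, and we observe the edges it traverses. Taking $E=\Omega^2$ gives the usual model. A single state with many loops gives iid sampling from $E$.

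Let $\mathcal M$ be the closure of the set of transition matrices in $[0,1]^E$. It is compact and metrizable, and its infinite rows may sum to less than one. Let $\mathcal R$ be the set of positive recurrent transition matrices with all entries positive. For $P\in\mathcal R$ we write $\pi$ for the stationary distribution and $z_e=\pi(i)p_e$, $e\in E_i$, for the *stationary flow*. The function
$$H(P|Q)=\sum_{i\in\Omega}\pi(i)\sum_{e\in E_i}p_e\log\frac{p_e}{q_e},\qquad Q\in\mathcal M,$$
is nonnegative and lower semicontinuous, and vanishes only at $P$.

A *count vector* $N$ records how often each edge is used by some finite path from $o$. Write $q^w=\prod_e q_e^{w_e}$. Given a prior $\Pi$ on transition matrices, the posterior is
$$\Pi_N(dQ)=\frac{q^N\,\Pi(dQ)}{Z(N)},\qquad Z(N)=\int q^N\,\Pi(dQ). \tag{1}$$
We assume only that it exists, that is, $Z(N)>0$ for every count vector. Formula (1) then makes sense for every finitely supported real vector $N\ge0$. Let $N^n$ be the count vector of the first $n$ steps, and $\Pi_n=\Pi_{N^n}$.

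**Definitions**: The prior is *consistent at $P$* if $\Pi_n\Rightarrow\delta_P$ almost surely under $P$. Measures $\mu_n$ on $\mathcal M$ obey the *LDP at $P$*, with speed $n$, if
$$\liminf\frac1n\log\mu_n(G)\ge-\inf_G H(P|\cdot),\qquad \limsup\frac1n\log\mu_n(C)\le-\inf_C H(P|\cdot)$$
for all open $G$ and closed $C$. Random measures obey it *in probability* if every subsequence has a further subsequence along which it holds almost surely. A sequence of count vectors $N$, not necessarily nested, is *$P$-typical* if $\ell(N)\to\infty$ and $N_e/\ell(N)\to z_e$ for every $e$. Along such a sequence the speed is $\ell(N)$.

**Theorem 1** *Let $\Pi$ be any prior.*

*(a) If $\Pi$ is consistent at every $P\in\mathcal R$, then under every $P\in\mathcal R$ the posteriors $\Pi_n$ obey the LDP at $P$ in probability.*

*(b) We have $\Pi_N\Rightarrow\delta_P$ along all $P$-typical sequences, for all $P\in\mathcal R$, if and only if $\Pi_N$ obeys the LDP at $P$ along all $P$-typical sequences, for all $P\in\mathcal R$.*

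**Corollary 1** *Suppose that, given a hyperparameter with an arbitrary law, the rows of $Q$ are independent and Dirichlet with parameters $a_e>0$, where $a(i)\le A_i$ for constants $A_i$. Then the LDP holds almost surely under every $P\in\mathcal R$.*

Indeed, given the hyperparameter, $q_e$ has posterior mean within $A_i/N(i)$ of $N_e/N(i)$ and variance at most $1/N(i)$. So (b) and the ergodic theorem apply. The corollary covers the hierarchical Dirichlet prior of [20] with fixed concentration.

Next let the observations be iid on $E=\{1,2,\dots\}$. For $k\ge1$ write $u=(q_1,\dots,q_k)$ and $u_0=1-q_1-\dots-q_k$, and let $\Delta_k$ be the set where $u_0,\dots,u_k>0$. For a count vector $\Xi$ on $\{k+1,k+2,\dots\}$ define
$$W_\Xi(B)=\int_{\{u\in B\}}\ \prod_{e>k}(q_e/u_0)^{\Xi_e}\,\Pi(dQ),\qquad B\subseteq\Delta_k .$$
This is the unnormalized posterior of $u$ given a sample from the tail. Call $\Pi$ *asymptotically tail-free* if, whenever $\Xi^n$ counts the first $n$ terms of an iid sequence with a strictly positive law on $\{k+1,k+2,\dots\}$,
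$$\liminf_{n\to\infty}\frac1n\log\frac{W_{\Xi^n}(B)}{\int u_0^n\,(u_1\cdots u_k)^{\delta n}\,W_{\Xi^n}(du)}\ge0\quad\text{a.s.}\tag{2}$$
for all $k$, all $\delta>0$ and all nonempty open $B\subseteq\Delta_k$. Roughly, tail observations never give exponentially strong evidence against a value of $u$. If $u$ has full support and is independent of the renormalized tail, which is the tail-free situation, then $W_\Xi$ is proportional to the prior law of $u$ and (2) is trivial.

**Theorem 2** *For iid observations on the positive integers, the following are equivalent.*

*(i) $\Pi$ is consistent at every $P\in\mathcal R$.*

*(ii) Under every $P\in\mathcal R$, the posteriors almost surely obey the LDP at $P$.*

*(iii) $\Pi$ is asymptotically tail-free.*

We return to general chains and consider finer scales. Identify a closed path $\gamma$ with its vector of edge counts, so that $q^\gamma$ is its probability under $Q$. For iid data these *cycle probabilities* include the $q_e$ themselves, and for finite $E$ finitely many of them serve as coordinates on $\mathcal R$. Let $\hat p_e=N_e/N(i)$. Given closed paths $\gamma_1,\dots,\gamma_r$ and a scale $\varepsilon_n$, put
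$$Y_j=\frac1{\varepsilon_n}\log\frac{q^{\gamma_j}}{\hat p^{\gamma_j}},\qquad \sigma(b,c)=\sum_e\frac{b_ec_e}{z_e}-\sum_i\frac{b(i)c(i)}{\pi(i)},\qquad \Sigma_{jk}=\sigma(\gamma_j,\gamma_k).$$
A deterministic sequence of count vectors $N$, indexed by $n$, is *local* if $N_e=nz_e+O(n\varepsilon_n)$ and $N(i)=n\pi(i)+O(n\varepsilon_n)$ for each $e$ and $i$. Consider the condition
$$\int q^\gamma\,d\Pi_N=\hat p^\gamma+o(\varepsilon_n)\quad\text{for every closed path }\gamma. \tag{3}$$

**Theorem 3** *Let $\Pi$ be any prior, and fix a single $P\in\mathcal R$.*

*(a) Let $\varepsilon_n=n^{-1/2}$. If (3) holds in probability under $P$ for $N=N^n$, then the posterior law of $Y$ converges weakly, in probability, to the centred normal law with covariance $\Sigma$.*

*(b) Let $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. Then (3) holds along all local sequences if and only if, along all local sequences and for all $\gamma_1,\dots,\gamma_r$, the posterior law of $Y$ obeys an LDP with speed $n\varepsilon_n^2$ and rate function $I(y)=\sup_t\{t\cdot y-\frac12t^{T}\Sigma t\}$.*

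The function $I$ is the contraction to cycle probabilities of the Fisher information form $\frac12\sum_i\pi(i)\sum_{e\in E_i}h_e^2/p_e$ on vectors with zero row sums. Part (b) thus replaces the bounded density assumption of [5] by a necessary and sufficient condition.

Finally, let the observations be iid on a compact metric space $S$, and give $M_1(S)$ the weak topology. A *posterior rule* is a family of laws $\Pi_x$ on $M_1(S)$, measurable in the finite sample $x$ and equal to the prior for the empty sample, such that for every $x$
$$\Pi_x(dQ)\,Q(dy)=m_x(dy)\,\Pi_{xy}(dQ),\qquad m_x=\int Q\,\Pi_x(dQ). \tag{4}$$

**Theorem 4** *On $S=[0,1]$ there is a prior, with a posterior rule, that is consistent at every $P\in M_1(S)$ and has the following property. Every atomless $P$ has a neighbourhood $O$ such that, almost surely, $\Pi_n(O^c)\ge1/(2n^2)$ for all large even $n$.*

Hence Theorem 1(a) has no analogue on $[0,1]$. Part (b) does have one. Call a sequence of samples $P$-typical if their sizes tend to infinity and their empirical measures tend to $P$.

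**Theorem 5** *For a posterior rule on a compact metric space, the following are equivalent, each being required along all $P$-typical sequences and for all $P$ of full support.*

*(i) The predictive distributions $m_x$ converge to $P$.*

*(ii) $\Pi_x\Rightarrow\delta_P$.*

*(iii) $\Pi_x$ obeys the LDP in $M_1(S)$ with the relative entropy $H(P|\cdot)$ as rate function.*

For a Dirichlet prior (i) is immediate, so for $P$ of full support this contains the theorem of [13].

**Remarks**: The proof of Theorem 1(a) uses consistency only at countably many chains, each differing from $P$ in finitely many rows. We do not know whether its conclusion holds almost surely outside the situations of Theorems 1(b) and 2.

These results cannot be reached through a prior mass condition. For any prior on the integers, choose $e_1<e_2<\cdots$ with $\Pi(q_{e_k}>\exp(-4^k))\le2^{-k}$. If $p_{e_k}\ge2^{-k-1}$ for all $k$, then $H(P|Q)=\infty$ for $\Pi$-almost every $Q$, by the Borel–Cantelli lemma.

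## 3 Proofs of the results

We shall use a standard property of convex functions.

**(C)** Let $f_n$ be convex functions with values in $(-\infty,\infty]$ on an open convex set $U\subseteq\mathbb R^d$, and let $f$ be finite and continuous. If each $c$ in a dense subset of $U$ is the limit of points $c_n$ with $f_n(c_n)\to f(c)$, then $f_n\to f$ locally uniformly.

Indeed, any compact subset of $U$ eventually lies in the convex hull of finitely many of the points $c_n$, so the $f_n$ are locally bounded above. Being bounded at the $c_n$, they are locally bounded, and hence locally equi-Lipschitz.

**Proof of Theorem 1**: Fix $P\in\mathcal R$. A summable real vector $c$ on $E$ is a *flow* if, for each $i$, its entries on the edges entering $i$ sum to $c(i)$. If all entries of $z+c$ are positive, define
$$P_c(e)=\frac{z_e+c_e}{\pi(i)+c(i)},\qquad e\in E_i .$$
Then $P_c\in\mathcal R$, with stationary flow $(z+c)/(1+\ell(c))$. If $c$ is finitely supported or nonnegative, then
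$$H(P|P_c)=\sum_i\pi(i)\log\Big(1+\frac{c(i)}{\pi(i)}\Big)-\sum_ez_e\log\Big(1+\frac{c_e}{z_e}\Big), \tag{5}$$
and both series converge. For finite $D\subseteq E$, let $L_D$ be the space of flows supported in $D$, and $U_D=\{c\in L_D:z+c>0\}$. The space $L_D$ has a basis of integer vectors.

Two elementary facts are needed. First, a stationary flow is an increasing limit of nonnegative finitely supported flows, since $z=\pi(o)\sum_\gamma p^\gamma\gamma$, where $\gamma$ runs over the first-return paths to $o$. Second, if $N$ is a count vector and $b$ an integer flow such that $N+b$ is nonnegative with the same support as $N$, then $N+b$ is a count vector with the same final state. This is Euler's theorem.

**Lemma 1** *Let $n\to\infty$ along some sequence, and let $N^n$ be deterministic count vectors with $N^n_e/n\to z_e$ for all $e$. Suppose that for every finite $D$ and every $c$ in a dense subset of $U_D$ there are $c_n\in L_D$ with*
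$$c_n\to c,\qquad \Pi_{N^n+nc_n}\Rightarrow\delta_{P_c}. \tag{6}$$
*Then $\Pi_{N^n}$ obeys the LDP at $P$.*

*Proof*: *Step 1: the marginal likelihood.* Fix $D$, write $\psi(x)=x\log x$, and define on $U_D$
$$\varphi_n(c)=\frac1n\log\int q^{nc}\,d\Pi_{N^n},$$
$$\Lambda(c)=\sum_e\big[\psi(z_e+c_e)-\psi(z_e)\big]-\sum_i\big[\psi(\pi(i)+c(i))-\psi(\pi(i))\big].$$
The functions $\varphi_n$ are convex. The derivative of $\Lambda$ at $c$ in the direction $b$ is $\langle b,\log P_c\rangle=\sum_eb_e\log P_c(e)$. By (5),
$$\Lambda(c)=\langle c,\log P_c\rangle-H(P|P_c). \tag{7}$$

Let $c,c'$ lie in the dense set. Restricting the integral to a small neighbourhood of $P_c$ and using (6), we get
$$\varphi_n(c'_n)-\varphi_n(c_n)=\frac1n\log\int q^{n(c_n'-c_n)}\,d\Pi_{N^n+nc_n}\ge\langle c'-c,\log P_c\rangle-o(1).$$
Add these inequalities along points of the dense set that approximate a fine subdivision of the segment from $c$ to $c'$. The right sides form a Riemann sum, so
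$$\liminf\,[\varphi_n(c'_n)-\varphi_n(c_n)]\ge\Lambda(c')-\Lambda(c).$$
Exchanging $c$ and $c'$ shows that the difference converges to $\Lambda(c')-\Lambda(c)$. By (C), there are constants $a_n$ such that $\varphi_n-a_n\to\Lambda$ locally uniformly. Since $0\in U_D$ and $\varphi_n(0)=\Lambda(0)=0$, we conclude that
$$\varphi_n\to\Lambda\quad\text{locally uniformly on }U_D. \tag{8}$$

*Step 2: the upper bound.* Let $Q\in\mathcal M$, and let $y$ be a finitely supported flow with $0\le y_e<z_e$ for all $e$. For any neighbourhood $O$ of $Q$,
$$\Pi_{N^n}(O)\le e^{n\varphi_n(-y)}\sup_{\tilde Q\in O}\tilde q^{\,ny}.$$
Hence $\inf_O\limsup n^{-1}\log\Pi_{N^n}(O)\le\Lambda(-y)+\log q^y$. With $\eta(s)=-\psi(s)-\psi(1-s)\ge0$, this bound equals
$$-\sum_i\sum_{e\in E_i}y_e\log\frac{y_e}{y(i)q_e}+\sum_i\pi(i)\,\eta\Big(\frac{y(i)}{\pi(i)}\Big)-\sum_ez_e\,\eta\Big(\frac{y_e}{z_e}\Big).$$
Let $y$ increase to $z$. The first term has limit superior at most $-H(P|Q)$, by lower semicontinuity of relative entropy in each row and Fatou's lemma over the rows. The second tends to zero by dominated convergence, and the third is nonpositive. This proves the upper bound locally at each $Q$. Compactness of $\mathcal M$ gives it for all closed sets.

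*Step 3: the lower bound.* If $c$ is in the dense set and $O$ is an open set containing $P_c$, then
$$\Pi_{N^n}(O)=e^{n\varphi_n(c_n)}\int_Oq^{-nc_n}\,d\Pi_{N^n+nc_n}.$$
By (6), (7) and (8), $\liminf n^{-1}\log\Pi_{N^n}(O)\ge-H(P|P_c)$. By continuity this holds for all $c\in U_D$ with $P_c\in O$. Given $Q\in O$ with $H(P|Q)<\infty$, it therefore suffices to find finitely supported flows $c$ with $P_c\in O$ and $H(P|P_c)$ exceeding $H(P|Q)$ by arbitrarily little.

All entries of $Q$ are positive. Choose a nonempty finite $D_0$ such that $O$ contains every point of $\mathcal M$ agreeing with $Q$ on $D_0$. Let $Q'$ agree with $Q$ on $D_0$, and complete each row to total mass one on the remaining edges in proportion to $P$. The log-sum inequality gives $H(P|Q')\le H(P|Q)$. Now $Q'$ differs from $P$ only in the rows of finitely many states, and $q'_e/p_e$ is bounded. Mean return times to that finite set are thus finite under $Q'$, so $Q'\in\mathcal R$.

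Let $y$ be the stationary flow of $Q'$. Each row of $P_{ty}$ is a convex combination of the corresponding rows of $P$ and $Q'$, so $H(P|P_{ty})\le H(P|Q')$. Also $P_{ty}\to Q'$ as $t\to\infty$. Fix $t$ with $P_{ty}\in O$, and let nonnegative finitely supported flows $c$ increase to $ty$. Then $P_c\to P_{ty}$, and $H(P|P_c)\to H(P|P_{ty})$ by monotone convergence in (5). ■

Part (b) follows at once. Let $N$ run through a $P$-typical sequence, let $c\in U_D$, and choose integer vectors $b\in L_D$ within bounded distance of $\ell(N)c$. Then $N+b$ is eventually a count vector, and these vectors form a $P_c$-typical sequence. So (6) holds and Lemma 1 applies. Conversely, the LDP implies convergence to $\delta_P$, because $H(P|\cdot)$ is bounded away from zero outside each neighbourhood of $P$.

For part (a) we must show that an altered sample from $P$ is a plausible sample from $P_c$. Let $\mathsf P(N)$ and $\mathsf P_c(N)$ be the probabilities, under $P$ and $P_c$, that the first $\ell(N)$ steps have count vector $N$.

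**Lemma 2** *Fix a finite $D$, a flow $c\in U_D$ and $K<\infty$. Let $F$ be the set of initial states of edges in $D$. There is $\kappa>0$ such that the following holds for all large $t$. If a count vector $N$ and an integer vector $b\in L_D$ satisfy*
$$|N_e-tz_e|,\quad|N(i)-t\pi(i)|,\quad|b_e-tc_e|\ \le\ K\sqrt t\qquad(e\in D,\ i\in F), \tag{9}$$
*then $\mathsf P_c(N+b)\ge\kappa\,\mathsf P(N)$.*

*Proof*: Whittle's formula [21] states that
$$\mathsf P(N)=\tau(N)\prod_i\Big[N(i)!\prod_{e\in E_i}\frac{p_e^{N_e}}{N_e!}\Big],\qquad \tau(N)=\sum_T\prod_{e\in T}\hat p_e ,$$
where $T$ runs over the spanning trees of the visited states, directed towards the final state. It expresses the fact that an ordering of the exits from each state defines a path exactly when the last exits from the non-final states form such a tree.

For large $t$, the vectors $N$ and $N+b$ have the same support and final state. A tree contains at most $|F|$ edges for which $\hat p_e$ changes, and each changes by a factor bounded below. So $\tau(N+b)/\tau(N)$ is bounded below.

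The brackets are multinomial probabilities, and those with $i\notin F$ are the same for $(N,P)$ and $(N+b,P_c)$. For $i\in F$, pool the edges of $E_i\setminus D$, if there are any, into one cell. This leaves a finite number $k_i$ of cells. The bracket is the multinomial probability of these cell counts, times the conditional probability of the counts within the pooled cell. The second factor is unchanged, since $P_c$ is proportional to $P$ on $E_i\setminus D$. By (9), the cell counts are within $O(\sqrt t)$ of their means in both cases. By Stirling's formula, the first factor is therefore of exact order $t^{-(k_i-1)/2}$ in both cases. ■

Now assume consistency throughout $\mathcal R$. Fix $D$ and $c\in U_D$, and choose integer vectors $b(t)\in L_D$ within bounded distance of $tc$. Suppose first that $E$ is infinite. Pick an edge $e^*\notin D$ and set
$$t(N)=N_{e^*}/z_{e^*},\qquad \Phi(N)=N+b(t(N)).$$
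The map $\Phi$ is injective, because it does not change $N_{e^*}$.

Under $P$ we have $t(N^n)/n\to1$ almost surely. The numbers of uses of an edge $e$, or of exits from a state $i$, between successive uses of $e^*$ are iid with geometric tails. Their means are $z_e/z_{e^*}$ and $\pi(i)/z_{e^*}$. By Kolmogorov's inequality, (9) holds for $N=N^n$, $t=t(N)$ and $b=b(t)$ with probability arbitrarily close to one for large $n$, provided $K$ is large.

Fix a neighbourhood $O$ of $P_c$ and $\delta>0$. Call a count vector *bad* if its posterior gives $O$ mass less than $1-\delta$. Let $A_n$ be the set of count vectors $N$ of length $n$ such that $t(N)\ge n/2$, (9) holds as above, and $\Phi(N)$ is bad. By Lemma 2 and injectivity,
$$\sum_{N\in A_n}\mathsf P(N)\le\frac1\kappa\,\mathsf E_c\,\#\{k:N^k\in\Phi(A_n)\}. \tag{10}$$
At any time $k$ counted on the right, $N^k$ is bad and $k\ge z_{e^*}n/2$. By consistency at $P_c$, the probability that such a time exists tends to zero. We claim that, given the path up to the first such time, the expected number of them is bounded uniformly in $n$.

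Put $\beta=\ell(c)/z_{e^*}$ and $V_k=k-\beta N^k_{e^*}$. At each time counted in (10), $|V_k-n|\le C$ for a constant $C$. Between uses of $e^*$, the process $V$ increases by one at each step. Under $P_c$, its increments from one use of $e^*$ to the next are iid and bounded below, with mean
$$\frac{1+\ell(c)}{z_{e^*}}-\beta=\frac1{z_{e^*}}>0 .$$
Their partial sums $S_j$ therefore satisfy $\sum_{j\ge0}\Pr(S_j\le2C+|\beta|)<\infty$, by Chernoff's bound. If $V\ge n-C$ at some time, then $V\ge n-C-|\beta|$ at the next use of $e^*$. So the expected number of later uses at which $V\le n+C$ is bounded. Each stretch between uses contains at most $2C+1$ times with $|V_k-n|\le C$, and contains none unless it starts with $V\le n+C$. This proves the claim.

Thus (10) tends to zero. Letting $K\to\infty$, we find that $\Pi_{\Phi(N^n)}\Rightarrow\delta_{P_c}$ in probability under $P$. If $E$ is finite, take $t(N)=\ell(N)$ instead. Then (9) follows from the central limit theorem, only the time $k=n+\ell(b(n))$ can contribute to (10), and the same conclusion holds.

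Apply this to all finite $D$ and a countable dense subset of each $U_D$. By a diagonal argument, every subsequence has a further subsequence along which, almost surely, (6) holds for all these $c$, with $c_n=b(t(N^n))/n$. Lemma 1 completes the proof. ■

**Proof of Theorem 2**: As before, (ii) implies (i).

*(i) implies (ii).* Here $z=p$ and $L_D=\mathbb R^D$. Let $J_e$, $e\in E$, be independent Poisson processes of rate one. As $t$ increases, the vector $\big(J_e((p_e+c_e)t)\big)_{e\in E}$ runs through the successive count vectors of an iid sample from $P_c$. Let $t_n$ be its $n$th jump time when $c=0$, so that $t_n/n\to1$. At time $t_n$, the vector for $c\in U_D$ equals $N^n+nc_n$, where $c_n$ is supported in $D$ and $c_n\to c$. Hence, almost surely, (6) holds for all $D$ and all rational $c\in U_D$. Lemma 1 gives (ii).

*(i) implies (iii).* Fix $k$ and the tail law $R$. For $a\in(0,\infty)^k$, let $P^a$ be proportional to $(a_1,\dots,a_k,R)$, and let $u^a$ be the corresponding value of $u$. Use the same coupling, stopped at the $n$th tail observation. Almost surely, for each rational $a$ there are $a_n\to a$ with $\Pi_{\Xi^n+na_n}\Rightarrow\delta_{P^a}$. The function
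$$L(a)=\log u^a_0+\sum_{j=1}^k a_j\log u^a_j\le0$$
has gradient $(\log u_j^a)_{j=1}^k$. The argument of Step 1 of Lemma 1 therefore gives
$$\frac1n\log\frac{Z(\Xi^n+na)}{Z(\Xi^n+na')}\to L(a)-L(a')$$
locally uniformly in $a$ and $a'$.

Choose a rational $a$ with $u^a\in B$. Most of the integral $Z(\Xi^n+na_n)$ comes from values of $u$ near $u^a$, so
$$Z(\Xi^n+na_n)\le W_{\Xi^n}(B)\,e^{nL(a)+o(n)}.$$
The denominator in (2) is $Z(\Xi^n+na')$ with $a'=(\delta,\dots,\delta)$. The limit inferior in (2) is thus at least $-L(a')\ge0$.

*(iii) implies (i).* Fix $P$, a letter $e$ and $\epsilon>0$, and let $A=\{Q:|\sqrt{q_e}-\sqrt{p_e}|\ge\epsilon\}$. For $k\ge e$ put $p_0=\sum_{j>k}p_j$ and $h=\sum_{j=1}^kp_j\log p_j$. Since $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$,
$$\sum_{j=1}^kp_j\log q_j\le h-\epsilon^2+p_0\qquad\text{on }A.$$
Let $\Xi$ be the part of $N^n$ beyond $k$, and let $m=\ell(\Xi)$, so that $m/n\to p_0$. Given $\theta\in(0,1)$, choose $\delta$ so small that eventually $N^n_j-\delta m\ge(1-\theta)np_j$ for $1\le j\le k$. Then
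$$\int_Aq^{N^n}d\Pi\le e^{(1-\theta)n(h-\epsilon^2+p_0)}\int u_0^m(u_1\cdots u_k)^{\delta m}\,W_\Xi(du).$$
For a small neighbourhood $B$ of $(p_1,\dots,p_k)$ we also have, eventually,
$$Z(N^n)\ge W_\Xi(B)\,e^{n(h+p_0\log p_0-\theta)}.$$
Divide, apply (2) and let $\theta\to0$. Almost surely,
$$\limsup\frac1n\log\Pi_n(A)\le-\epsilon^2+p_0-p_0\log p_0,$$
which is negative for large $k$. ■

**Proof of Theorem 3**: Put $s_n=n\varepsilon_n^2$. Let $b$ denote an integer combination of $\gamma_1,\dots,\gamma_r$ with coefficients of order at most $n\varepsilon_n$. Note that $Z(N+b+\gamma)/Z(N+b)$ is the mean of $q^\gamma$ under $\Pi_{N+b}$. If (3) holds at $N+b$, then expanding the empirical transition probabilities of $N+b$ about those of $N$ gives
$$\log\frac{Z(N+b+\gamma_j)}{Z(N+b)}=\log\hat p^{\gamma_j}+\frac{\sigma(\gamma_j,b)}n+o(\varepsilon_n), \tag{11}$$
where $\hat p$ is computed from $N$.

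Fix $t\in\mathbb R^r$ and let $k_j=\lfloor t_jn\varepsilon_n\rfloor$. Move $b$ from $0$ to $\sum_jk_j\gamma_j$ one closed path at a time, first along $\gamma_1$, then along $\gamma_2$, and so on. If (11) holds uniformly on these $r$ segments, summing it gives
$$\frac1{s_n}\log\int e^{s_n\,t^n\cdot Y}\,d\Pi_N\to\frac12t^T\Sigma t,\qquad t_j^n=\frac{k_j}{n\varepsilon_n}\to t_j. \tag{12}$$
If (12) holds for a dense set of $t$, then by (C) it holds for all $t$, with $t^n$ replaced by $t$.

*Part (a).* Let $b_n=O(\sqrt n)$ be deterministic. Apply Lemma 2 with $c=0$, its parameter being $N^n_{e^*}/z_{e^*}$ for any fixed edge $e^*$. Outside an event of arbitrarily small probability, the law of $N^n+b_n$ is bounded by a constant times the law of $N^{n+\ell(b_n)}$. So (3), and hence (11), holds in probability at $b=b_n$.

Along a segment in the direction $\gamma_j$, the left side of (11) is monotone, by the Cauchy–Schwarz inequality. The main term on the right is affine and varies by $O(\varepsilon_n)$. Applying (11) on fine finite grids therefore gives it uniformly on each segment, in probability. Thus (12) holds in probability, with $s_n=1$. Passing to subsequences along which it holds almost surely for all rational $t$, we obtain convergence of the moment generating functions. This proves (a).

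*Part (b).* Suppose (3) holds along all local sequences. Then (11) is uniform in $b$, since the worst choices of $b$ again form a local sequence. So (12) holds, and the Gärtner–Ellis theorem [3, Theorem 2.3.6] gives the LDP for $Y$.

Conversely, assume that LDP, and take a single closed path $\gamma$. Then $Y\to0$ in posterior probability along every local sequence. Let $k=\lceil2/\varepsilon_n\rceil=o(n\varepsilon_n)$. The sequences $N\pm k\gamma$ are local, and they change $\log\hat p^\gamma$ by $o(\varepsilon_n)$. Hence $Y$, centred using $N$, tends to zero under $\Pi_{N\pm k\gamma}$ as well. It follows that
$$\int e^{\pm k\varepsilon_nY}d\Pi_N=\Big(\int e^{\mp k\varepsilon_nY}d\Pi_{N\pm k\gamma}\Big)^{-1}\le1+o(1).$$
So $e^{2|Y|}$ has bounded posterior mean. The variables $(e^{\varepsilon_nY}-1)/\varepsilon_n$ are therefore uniformly integrable, and their means tend to zero. This is (3). ■

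**Proof of Theorem 4**: We contaminate a Dirichlet prior, in the spirit of [11]. For even $M$ and a set $T$ of $M$ points, let $Q_T$ give mass $3/(2M)$ to each of the $M/2$ smallest points and $1/(2M)$ to each of the others. Let $\Pi^M$ be the law of $Q_T$ when the points are independent and uniform. Let $\mathcal D$ be the Dirichlet process whose parameter is Lebesgue measure. Take the prior proportional to
$$\mathcal D+\sum_{M\text{ even}}w_M\Pi^M,\qquad w_M=\frac{M^{M-2}(4/3)^{M/2}}{(M!)^2}.$$
The weights are summable, since $w_MM!\le(2e)^M$.

Suppose a sample of size $n$ has distinct values $\xi_1,\dots,\xi_K$, with multiplicities $n_1,\dots,n_K$. Its marginal density under $\mathcal D$, with respect to Lebesgue measure on the distinct values, is $d=\prod_j(n_j-1)!/n!$. Bayes' formula defines a posterior rule in which the odds of the $M$th component against $\mathcal D$ are zero for $M<K$, and otherwise equal
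$$R_M=\frac{w_M}{d}\,\frac{M!}{(M-K)!}\ \mathsf E\prod_jQ_T(\{\xi_j\})^{n_j}.$$
Here $T$ consists of the $\xi_j$ and $M-K$ independent uniform points, and the posterior within the component is the law of $Q_T$ weighted by the product. The posterior within $\mathcal D$ is the usual Dirichlet posterior, which is consistent at every $P$.

Let $P$ be atomless, so that $K=n$ almost surely, and put $j=M-n$. The product of all $M$ masses of $Q_T$ is $M^{-M}(3/4)^{M/2}$, and each mass is at least $1/(2M)$. Since $M!/n!\ge(M/e)^j$,
$$R_M\le\frac{(2M)^j\,n!}{M^2\,M!\,j!}\le\frac{(2e)^j}{M^2\,j!}.$$
Thus $\sum_MR_M\le e^{2e}n^{-2}$, which proves consistency. For even $n$, however, $R_n=n^{-2}$ exactly, and this component is concentrated at $Q_T$ with $T$ the sample itself. These measures converge almost surely to the law with $P$-density $3/2$ below a median of $P$ and $1/2$ above it. That law differs from $P$, which gives the lower bound.

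Now let $P$ have an atom $\xi_1$ of mass $\alpha$, so that eventually $n_1\ge\alpha n/2$. For $M\ge K$,
$$\frac1d=\frac{n!}{\prod_jn_j!}\prod_jn_j\le4^nM^{n-n_1}.$$
Bounding each mass by $3/(2M)$ gives
$$R_M\le(12e)^nM^{-\alpha n/2}\,\frac{(2e)^{M-K}}{(M-K)!}.$$
Hence $\sum_{M\ge M_0}R_M\to0$ when $M_0^{\alpha/2}>24e$.

It remains to treat each $M<M_0$. If $P$ is not finitely supported, then $K\to\infty$ and $R_M$ is eventually zero. If $P$ is finitely supported with masses $p_j$, then $n^{-1}\log d\to\sum_jp_j\log p_j$. The vector $(Q_T(\{\xi_j\}))_j$ takes finitely many values, and unless $Q_T=P$ its likelihood is exponentially smaller than $d$. So the posterior is consistent in all cases. ■

**Proof of Theorem 5**: Write $Q(f)=\int f\,dQ$. Clearly (iii) implies (ii), and (ii) implies (i). Assume (i) and let $f$ be continuous. Appending one point to each sample preserves typicality, so $m_{xy}(f)\to P(f)$ uniformly in $y\in S$. By (4),
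$$\int Q(f)^2\,d\Pi_x=\int f(y)\,m_{xy}(f)\,m_x(dy)\to P(f)^2,$$
and (ii) follows.

Assume (ii). Let $x$ run through a $P$-typical sequence, and let $n$ be its size. Fix a continuous $f>0$ and $t>0$, and put $k=\lfloor tn\rfloor$. Consider the law of $(Q,y)\in M_1(S)\times S^k$ proportional to
$$\Pi_x(dQ)\prod_{j=1}^kf(y_j)\,Q(dy_j).$$
Its first marginal, $\Pi^t_x$, is proportional to $Q(f)^k\,\Pi_x(dQ)$. Given $Q$, the $y_j$ are iid with law $fQ/Q(f)$. Given $y$, the law of $Q$ is $\Pi_{xy}$, by (4).

Every limit point of the empirical measures of $xy$ dominates $P/(1+t)$, and so has full support. By (ii) and compactness, $\Pi_{xy}$ concentrates near the empirical measure of $xy$, uniformly in $y$. Comparing the two conditional descriptions, and using Chebyshev's inequality for the $y_j$, we see that every limit point of $\Pi^t_x$ is carried by the solutions of $(1+t)Q=P+tfQ/Q(f)$. Equivalently,
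$$P=hQ,\qquad h=1+t-tf/Q(f). \tag{13}$$

Let $Q$ solve (13). The open set $\{h<0\}$ is $P$-null and therefore empty, and $H(P|Q)=P(\log h)$. Put $J_t(R)=t\log R(f)-H(P|R)$. For any $R$, let $a=R(f)/Q(f)$. The variational inequality $H(P|R)\ge P(\log h)-\log R(h)$ gives
$$J_t(R)-J_t(Q)\le t\log a+\log(1+t-ta)\le0,$$
and the last inequality is strict unless $a=1$. So all solutions of (13) maximize $J_t$, and they share one value $u(t)$ of $Q(f)$.

The function $\Gamma(t)=\max J_t$ is convex and Lipschitz on $[0,\infty)$, vanishes at zero, and has subgradient $\log u(t)$ at $t>0$. The derivative in $t$ of $n^{-1}\log\int Q(f)^{tn}d\Pi_x$ is the mean of $\log Q(f)$ under a law with bounded density relative to $\Pi^t_x$. It thus converges boundedly to $\log u(t)$. Integrating,
$$\frac1n\log\int Q(f)^{tn}\,d\Pi_x\to\Gamma(t). \tag{14}$$

For the upper bound, let $K(v)=\inf\{H(P|Q):\log Q(f)\ge v\}$. This function is convex, nondecreasing and lower semicontinuous. Its convex conjugate is $\Gamma$ on $[0,\infty)$ and infinite elsewhere. By Chebyshev's inequality, (14) and convex duality,
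$$\limsup\frac1n\log\Pi_x(\log Q(f)\ge v)\le-K(v).$$
If $0\le a<H(P|R)$, the Hahn–Banach theorem separates $R$ from the compact convex set $\{H(P|\cdot)\le a\}$. This gives $f>0$ and $v$ with $\log R(f)>v$ and $K(v)\ge a$. The upper bound therefore holds locally at each $R$, and hence for all closed sets.

For the lower bound, first let $Q=gP$ be a probability measure with $g$ continuous and strictly positive. Take $t>\max(1/g)$ and $f=1+t-1/g$. Then $Q(f)=t$, and $Q$ solves (13) with $h=1/g$. Any other solution gives the same value to $f$, hence has the same $h$, and so equals $Q$. Thus $\Pi^t_x\Rightarrow\delta_Q$. Changing measure and using (14), we get for every open $O$ containing $Q$
$$\liminf\frac1n\log\Pi_x(O)\ge\Gamma(t)-t\log Q(f)=-H(P|Q).$$

Finally, let $R\in O$ with $H(P|R)<\infty$. Take a finite continuous partition of unity $(\chi_j)$ whose members are nonzero and have supports of small diameter. Both $P(\chi_j)$ and $R(\chi_j)$ are positive. The Markov kernel $\sum_j\chi_j(s)\chi_j(s')P(ds')/P(\chi_j)$ fixes $P$ and maps $R$ to $gP$, where $g=\sum_j\chi_jR(\chi_j)/P(\chi_j)$ is continuous and strictly positive. Relative entropy does not increase under a Markov kernel, so $H(P|gP)\le H(P|R)$. If the diameters are small enough, then $gP\in O$. This proves the lower bound, and hence (iii). ■

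## References

[1] S. Boucheron and E. Gassiat, A Bernstein–von Mises theorem for discrete probability distributions, *Electron. J. Stat.* 3, 114–148, 2009.

[2] T. Choi and R. V. Ramamoorthi, Remarks on consistency of posterior distributions, *IMS Collections* 3, 170–186, 2008.

[3] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[4] P. Diaconis and D. Ylvisaker, Conjugate priors for exponential families, *Ann. Statist.* 7, 269–281, 1979.

[5] P. Eichelsbacher and A. Ganesh, Bayesian inference for Markov chains, *J. Appl. Probab.* 39, 91–99, 2002.

[6] P. Eichelsbacher and A. Ganesh, Moderate deviations for Bayes posteriors, *Scand. J. Statist.* 29, 153–167, 2002.

[7] S. Feng, Unconditional large deviation principles for Dirichlet posterior and Bayesian bootstrap, *Ann. Appl. Probab.* 35, 2967–2982, 2025.

[8] S. Fortini and S. Petrone, Prediction-based uncertainty quantification for exchangeable sequences, *Phil. Trans. R. Soc. A* 381, 20220142, 2023.

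[9] D. A. Freedman, On the asymptotic behavior of Bayes' estimates in the discrete case, *Ann. Math. Statist.* 34, 1386–1403, 1963.

[10] D. A. Freedman, On the asymptotic behavior of Bayes estimates in the discrete case II, *Ann. Math. Statist.* 36, 454–456, 1965.

[11] D. Freedman and P. Diaconis, On inconsistent Bayes estimates in the discrete case, *Ann. Statist.* 11, 1109–1118, 1983.

[12] A. Ganesh and N. O'Connell, An inverse of Sanov's theorem, *Statist. Probab. Lett.* 42, 201–206, 1999.

[13] A. Ganesh and N. O'Connell, A large-deviation principle for Dirichlet posteriors, *Bernoulli* 6, 1021–1034, 2000.

[14] A. Gelman and X.-L. Meng, Simulating normalizing constants: from importance sampling to bridge sampling to path sampling, *Statist. Sci.* 13, 163–185, 1998.

[15] B. J. K. Kleijn, On the frequentist validity of Bayesian limits, arXiv:1611.08444.

[16] F. Papangelou, Large deviations and the Bayesian estimation of higher-order Markov transition functions, *J. Appl. Probab.* 33, 18–27, 1996.

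[17] L. Schwartz, On Bayes procedures, *Z. Wahrsch. Verw. Gebiete* 4, 10–26, 1965.

[18] C. R. Shalizi, Dynamics of Bayesian updating with dependent data and misspecified models, *Electron. J. Stat.* 3, 1039–1074, 2009.

[19] L. Su and S. Mukherjee, Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems, arXiv:2106.06894.

[20] Y. W. Teh, M. I. Jordan, M. J. Beal and D. M. Blei, Hierarchical Dirichlet processes, *J. Amer. Statist. Assoc.* 101, 1566–1581, 2006.

[21] P. Whittle, Some distribution and moment formulae for the Markov chain, *J. Roy. Statist. Soc. B* 17, 235–242, 1955.

[22] Y. Xing and B. Ranneby, Both necessary and sufficient conditions for Bayesian exponential consistency, arXiv:0812.1084.
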